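# How Symmetric Is Symmetric Enough? The Worst-Case Price of Augmentation in Early-Stopped Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation can hurt an invariant task when the input distribution is not invariant. Lawrence et al. (2026) measure this asymmetry by the accuracy $m(p_X)$ of a classifier that separates original from augmented data. We determine how small the asymmetry must be for augmentation to be safe. Our setting is Gaussian linear regression with an invariant target and signal-to-noise ratio at most one, trained by optimally stopped gradient flow. The dimension, covariance and compact group of orthogonal symmetries are arbitrary. If the optimal classifier has accuracy at most $\frac12+\varepsilon\le0.6$, the worst-case ratio of augmented to unaugmented risk on $n$ samples is
$$\Theta\left(1+\varepsilon^2\sqrt n/\log n\right).$$
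The threshold for safety is therefore $\varepsilon\asymp n^{-1/4}\sqrt{\log n}$. This follows from a sharp finite-sample law that covers every correlation strength and every larger sample size for the augmented learner. A non-Gaussian variant of our hard example extends the lower bound to all learners that discard the orientations of their training data. In that variant the density is pointwise close to invariant, and the orientation is independent of the label.

## 1 Introduction

Guarantees for augmentation and equivariance usually assume that both the labels and the input distribution respect the symmetry. Lawrence et al. (2026) find that the second assumption fails on standard benchmarks. They propose two diagnostics: $m(p_X)$, which detects preferred orientations, and $t(p_{X,Y})$, which detects whether orientation predicts the label.

They also analyze Gaussian regression with an invariant target. For under-parameterized least squares, they prove that augmentation always helps. For over-parameterized interpolation, they give a covariance model in which it increases the variance as the correlation between invariant and non-invariant features tends to one.

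These results leave the size of the possible harm open, and they do not relate it to $m(p_X)$. They also concern training to convergence. One might hope that augmentation costs at most a constant factor once the asymmetry is mild and training is stopped at the right time.

We show that this hope fails at every fixed level of asymmetry, and we find the exact order of the loss. A target can lie entirely in the leading eigenspace of the covariance, where gradient flow learns quickly. Augmentation removes the non-invariant features, which rotates the eigenvectors and leaves part of the target in directions that are expensive to learn.

Our contributions are the following.

- We determine, up to absolute constants, the worst-case price of augmentation for optimally stopped gradient flow on Gaussian problems with signal-to-noise ratio at most one (Theorem 1).
- In the same setting, we express this price through the optimal-classifier value of $m(p_X)$, when that value is at most $0.6$ (Corollary 1). At any fixed positive asymmetry in this range, order $n^2/\log^2n$ samples with augmentation suffice to come within a constant factor of $n$ samples without it. In the worst case they are necessary.
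- We construct under-parameterized, nearly symmetric problems on which plain gradient flow beats every orientation-blind learner by the same factor, although orientation and label are independent (Theorem 2).

## 2 Proposed Measures

Let a compact group $G\le O(d)$ act on $\mathbb R^d=V_0\oplus V_\perp$, where $V_0$ is the space of invariant vectors. The orthogonal projection onto $V_0$ is $P=\mathbb E_g[g]$. Write $x=(u,v)$ for the two components of an input. Labels follow $y\mid x\sim\mathcal N(x^\top\beta,1)$, with $0\ne\beta\in V_0$.

A **Gaussian problem** has $x\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $\|\beta\|_\Sigma^2:=\beta^\top\Sigma\beta\le1$. The last condition is the bound on the signal-to-noise ratio.

**Classifier accuracy.** Let $\bar p_X$ be the law of $gx$ for uniformly random $g$. Throughout, $m(p_X)$ denotes the metric of Lawrence et al. at the Bayes-optimal classifier:
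$$m(p_X)=\tfrac12+\tfrac12\mathrm{TV}(p_X,\bar p_X).$$
The population accuracy of a trained classifier is a lower bound on this value.

**Correlation.** Let $\Sigma_0,\Sigma_{0\perp},\Sigma_\perp$ be the blocks of $\Sigma$. The largest correlation between a linear function of $u$ and a linear function of $v$ is
$$\rho(\Sigma)=\|\Gamma\|_{\rm op},\qquad \Gamma=\Sigma_0^{-1/2}\Sigma_{0\perp}\Sigma_\perp^{-1/2}.$$
It vanishes when $p_X$ is invariant. It tends to one in the strong-correlation limit of Lawrence et al.

### 2.1 The price of augmentation

Given $n$ independent samples $(X,y)$, let $\hat\Sigma=X^\top X/n$. Gradient flow from zero on the loss $\|y-Xb\|^2/2n$ gives
$$\hat\beta_t=\varphi_t(\hat\Sigma)X^\top y/n,\qquad \varphi_t(\xi)=\int_0^te^{-s\xi}\,ds.$$
Its risk is $R_n(t)=\mathbb E\|\hat\beta_t-\beta\|_\Sigma^2$, averaged over inputs and noise. Let $R^{\rm aug}_n(t)$ be the risk when the training loss is averaged over $G$.

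At $b\in V_0$, the augmented gradient is $P(\hat\Sigma b-X^\top y/n)$. Hence the augmented flow stays in $V_0$ and equals the ordinary flow on the features $u$.

We allow the augmented learner $N\ge n$ samples and define the **price of augmentation**
$$\Pi_{n,N}=\frac{\inf_{t\ge0}R_N^{\rm aug}(t)}{\inf_{t\ge0}R_n(t)}.$$
Each learner uses its own best deterministic stopping time.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $n_0$ is a sufficiently large absolute constant.

## 3 Related Work

**Benefits of invariance.** Elesedy and Zaidi (2021) prove a gain from symmetrization when the inputs are invariant. Chen et al. (2020) prove variance reduction, and treat approximate invariance through Wasserstein error terms. We seek a sharp multiplicative comparison between two tuned learners.

**Harm from invariance.** The closest work is that of Lawrence et al. (2026), whose regression model we use. Shao et al. (2022) show that learners seeing only augmented data can be arbitrarily worse than empirical risk minimization in PAC learning. In that setting, the hypothesis that fits the data need not be invariant off the support. In our examples the target is exactly invariant and the support contains whole orbits. Khani and Liang (2021) show that removing spurious features can hurt minimum-norm interpolation.

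**Risk of gradient methods.** Wu et al. (2026) compare gradient descent with other estimators instance by instance, building on Bartlett et al. (2020). Kim et al. (2026) give matching risk bounds for gradient descent at bounded signal-to-noise ratio. They also separate it from principal component regression by a factor $\sqrt n$, because it partially fits weak directions. The same variance cost limits the size of our example.

Lemmas 2 and 3 are gradient-flow versions of the bounds of Kim et al., and we claim no novelty for their form. We prove them because we need both directions in expectation. Our contribution is the sharp comparison between the flows for $\Sigma$ and $\Sigma_0$, and the examples that attain it. The comparison uses the resolvent representation of a semigroup, as in Galerkin error analysis (Thomée, 2006). Its error term is a ridge bias, whose slow decay is the classical saturation effect (see Bauer et al., 2007).

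## 4 Theory: Early Stopping under Data Asymmetry

Our main result places no restriction on the dimension or the spectrum. All proofs are in Appendix A.

**Theorem 1.** *Let $N\ge n\ge n_0$ and $0\le\rho<1$. Over all dimensions, groups and Gaussian problems with $\rho(\Sigma)\le\rho$,*
$$\sup\Pi_{n,N}\ \asymp\ \min\left\{n,\ \frac1{1-\rho^2}+\frac{\rho^2n}{\sqrt N\log n}\right\}.$$
*The lower bound holds already for the group of order two that flips one coordinate.*

The two terms in the sum come from different mechanisms.

### 4.1 The strongly correlated regime

The term $1/(1-\rho^2)$ appears when a non-invariant feature is a good proxy for a target that is hard to learn directly. This is the intuition given by Lawrence et al. The term is large only when $\rho$ is near one. In the worst case, no finite number of extra samples removes it.

### 4.2 The weakly asymmetric regime

For fixed $\rho\in(0,1)$ and $N=n$, the second term eventually dominates. It can be stated in terms of the classifier metric.

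**Corollary 1.** *Let $N\ge n\ge n_0$ and $0\le\varepsilon\le1/10$. Over all dimensions, groups and Gaussian problems with $m(p_X)\le\frac12+\varepsilon$,*
$$\sup\Pi_{n,N}\ \asymp\ 1+\frac{\varepsilon^2n}{\sqrt N\log n}.$$

At equal sample sizes, the worst-case price is bounded if and only if $\varepsilon=O(n^{-1/4}\sqrt{\log n})$. For general $N\ge n$, it is bounded if and only if $N=\Omega(\varepsilon^4n^2/\log^2n)$.

The intuition for the exponents is as follows. Place $\beta$ in an eigenspace of $\Sigma$ whose eigenvalues have constant size, so that the flow learns it by time $O(\log n)$. Add $k$ invariant directions of small variance $\mu$. They cost the unaugmented flow about $k\mu^2\log^2n/n$.

Removing $v$ can leave a component of $\beta$ with squared $\Sigma$-norm about $\rho^4\mu^2$ in the weak eigenspace. The augmented learner must either ignore this component or pay $k/N$ to estimate it. Setting $k\mu^2\log^2n=1$ and $\rho^4\mu^2=k/N$ gives the second term of Theorem 1. The upper bound shows that no other spectrum or target is worse.

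## 5 Examples

One could suspect that this loss is specific to linear models, and that an equivariant network would avoid it. Our next example rules this out.

Call a learner **orientation-blind** if the law of its output is unchanged when each training input $x_i$ is replaced by $g_ix_i$, for arbitrary $g_i\in G$. This covers any model trained on fully or uniformly randomly augmented data. It also covers equivariant networks trained by gradient descent on an invariant loss (Lawrence et al., 2026, Appendix A.1). The output may be any function $\hat f$. Its risk under a test distribution is $\mathbb E(\hat f(x)-x^\top\beta)^2$.

**Theorem 2.** *Let $0<\rho<1$ and $n_0\le n\le N\le\rho^4n^2/\log^2n$. Let $G$ flip a single coordinate $v$. In some dimension $d<n-1$, there is a finite family of non-Gaussian input laws $p_w$ and invariant targets $\beta_w$, with $\mathbb E_{p_w}(x^\top\beta_w)^2\le1$, such that:*

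1. *All $p_w$ have the same symmetrization $\bar p$, and $|dp_w/d\bar p-1|\le\rho/2$. The orientation $\operatorname{sign}(v)$ is uniform and independent of $y$.*
2. *For every $w$, unaugmented gradient flow on $n$ samples from $p_w$, stopped at time $4\log n$, has risk $\lesssim1/n$. So does its test-time symmetrization $P\hat\beta_t$.*
3. *Every orientation-blind learner given $N$ samples from $p_w$ has risk $\gtrsim\rho^2/(\sqrt N\log n)$ on average over $w$.*

*Statements 2 and 3 hold whether the test distribution is $p_w$ or $\bar p$.*

Thus the unaugmented model can win even on randomly transformed test data. The order of operations also matters. Symmetrizing a linear predictor after training multiplies its risk by at most $1/(1-\rho(\Sigma)^2)$, by (3) below, while symmetrizing before training can cost a polynomial factor.

### 5.1 Task-dependent metric

The metric $t(p_{X,Y})$ compares how well an orientation $c(x)$ predicts the label before and after random transformation. For $c(x)=\operatorname{sign}(v)$ in Theorem 2, the two prediction problems have the same distribution, so the population value is exactly $1$. With this canonicalization, the most reassuring value of the metric does not certify that augmentation is safe. The orientation is useful through its correlations with the other features, although it is independent of the label.

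## 6 Conclusion

For optimally stopped gradient flow on Gaussian problems with signal-to-noise ratio at most one, $m(p_X)$ must be read relative to the sample size. An excess over chance of order $n^{-1/4}\sqrt{\log n}$ costs at most a constant factor. Any asymptotically larger excess permits an unbounded loss.

These are worst-case statements. The hard instances depend on the sample sizes, and we have not optimized constants. Matching upper bounds for non-Gaussian inputs and for unbounded signal-to-noise ratio remain open.

## Appendix A: Theory

- A.1–A.3 bound the risk of gradient flow for a general Gaussian design, without reference to a group.
- A.4 compares the population flows for $\Sigma$ and $\Sigma_0$.
- A.5 proves the upper bound of Theorem 1.
- A.6 constructs the weakly asymmetric examples and proves Theorem 2.
- A.7 completes the lower bound of Theorem 1.
- A.8 proves Corollary 1.

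### A.1 Bias-variance decomposition

Work in an eigenbasis $(e_i)$ of $\Sigma$, with eigenvalues $\lambda_i$. Let $X_i$ be the $i$-th column of $X$, and set
$$\theta_i^2=\lambda_i\beta_i^2,\qquad M(t)=e^{-t\hat\Sigma},\qquad \psi_i(t)=\mathbb EM_{ii}(t),\qquad a_i(t)=[\hat\Sigma\varphi_t(\hat\Sigma)^2]_{ii}.$$
For any input law with second moment $\Sigma$,
$$R_n(t)=\mathbb E\|M(t)\beta\|_\Sigma^2+\frac1n\sum_j\lambda_j\mathbb Ea_j(t).\tag{1}$$
For Gaussian inputs, negating a column preserves the law of $X$. So $\mathbb E[M\Sigma M]$ is diagonal, and
$$\mathbb E\|M\beta\|_\Sigma^2=\sum_{i,j}\beta_i^2\lambda_j\mathbb EM_{ij}^2.\tag{2}$$

**Lemma 1.** *For Gaussian inputs and $0\le s\le t$,*
$$R_n(t)\ge\sum_i\theta_i^2\psi_i(t)^2+\frac1n\sum_i(1-\psi_i(s))^2,\qquad R_n(t)\ge\sum_i\frac{\theta_i^2}{1+n\theta_i^2}.$$

*Proof.* By Cauchy–Schwarz, $1-M_{ii}(s)=[\hat\Sigma\varphi_s(\hat\Sigma)]_{ii}\le(\hat\Sigma_{ii}a_i(s))^{1/2}$. Since $a_i$ increases with time, $(1-\psi_i(s))^2\le\lambda_i\mathbb Ea_i(t)$. The first claim follows from (1) and (2). For the second, take $s=t$ and minimize each summand over $\psi_i$. ∎

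We use two standard Gaussian estimates.

**(G1)** There is an absolute $C_0$ such that, for any set $J$ of columns and any $\xi\ge0$, with probability at least $1-2e^{-\xi}$,
$$\Big\|X_JX_J^\top-\sum_{j\in J}\lambda_jI_n\Big\|\le\frac12\sum_{j\in J}\lambda_j+C_0(n+\xi)\max_{j\in J}\lambda_j.$$
This is Bernstein's inequality on a $1/4$-net of the sphere, followed by the AM–GM inequality, as in Bartlett et al. (2020).

**(G2)** If $Z$ is an $n\times k$ standard Gaussian matrix with $k\le n/2$ and $n\ge n_0$, then $\Pr(\sigma_{\min}(Z)\le\xi\sqrt n)\le(2e\xi)^{n/2}$ for $0<\xi\le1/(2e)$. This follows from Halko et al. (2011, Proposition 10.4).

Fix $A=4(1+2C_0)$. For $s>0$ and $q\in\{1,2\}$, define
$$D_q(s)=\sum_j\min(1,s\lambda_j)^q,\qquad \tau(s)=\frac{D_1(s)}{ns},\qquad B(\tau)=\|\tau(\Sigma+\tau I)^{-1}\beta\|_\Sigma^2.$$
In Lemmas 2 and 3 the inputs are Gaussian, $\|\beta\|_\Sigma\le1$ and $n\ge n_0$.

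### A.2 A lower bound on the risk

**Lemma 2.** *There is an absolute $c>0$ with the following property. If $t>0$ and $R_n(t)\le c$, then some $s\in(0,t]$ satisfies $D_1(s)\le An$ and*
$$F:=\|e^{-s\Sigma}\beta\|_\Sigma^2+B(\tau(s))+D_2(s)/n\ \lesssim\ R_n(t),\qquad F\le e^{-8}.$$

*Proof.* Let $s$ be the largest number in $(0,t]$ with $D_1(s)\le An$ and $D_2(s)\le n/2$. Write $D_1,D_2,\tau$ for the values at $s$.

*Variance.* The set $H=\{i:s\lambda_i>1\}$ has at most $n/2$ elements. Fix $j$ and let $K=\sum_{i\ne j}X_iX_i^\top/n$. By the Schur complement formula,
$$M_{jj}(s)\le[(I+s\hat\Sigma)^{-1}]_{jj}=\frac1{1+W},\qquad W=\frac snX_j^\top(I+sK)^{-1}X_j.$$
Let $f$ be the normalized projection of $X_j$ onto the orthogonal complement of the columns in $H\setminus\{j\}$. Cauchy–Schwarz gives
$$W\ge\frac sn\cdot\frac{(f^\top X_j)^2}{1+sf^\top Kf}.$$
The variable $(f^\top X_j)^2/\lambda_j$ is chi-squared with at least $n/2$ degrees of freedom, so it exceeds $n/4$ with probability at least $3/4$. Also, $f$ is independent of the columns outside $H\cup\{j\}$, so $\mathbb E[sf^\top Kf]\le D_1/n\le A$.

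By Markov's inequality, $W\ge s\lambda_j/(4+16A)$ with probability at least $1/2$. Hence $1-\psi_j(s)\gtrsim\min(1,s\lambda_j)$, and Lemma 1 gives $D_2/n\lesssim R_n(t)$. For small $c$ this forces $D_2<n/2$. Therefore $s=t$ or $D_1=An$.

*Bias.* Jensen's inequality gives $\psi_i(t)\ge e^{-t\lambda_i}$. If $s=t$, this bounds the first term of $F$ by $R_n(t)$. If $D_1=An$, then $s\tau=A\ge1$ and $e^{-s\lambda}\le\tau/(\tau+\lambda)$, so the first term is at most $B(\tau)$. It remains to bound $B(\tau)$. Put $h=\sqrt{D_2/n}<1$.

Suppose first that $D_1\le Anh$. Then $s=t$. The ratio $\tau/(\tau+\lambda_i)$ is at most $e^{1-s\lambda_i}$ when $s\lambda_i\le1$, and at most $s\tau\le Ah$ otherwise. Thus
$$B(\tau)\le e^2R_n(t)+A^2D_2/n\lesssim R_n(t).$$

Suppose instead that $D_1>Anh$. Fix $i$ and let $J=\{j\ne i:s\lambda_j\le h\}$. Indices with $s\lambda_j>h$ contribute at most $D_2/h=nh$ to $D_1$, so $\sum_Js\lambda_j\ge D_1-2nh$. By (G1) with $\xi=n$, with probability at least $1/2$,
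$$\lambda_{\min}(X_JX_J^\top)\ge\frac{D_1/2-(1+2C_0)nh}{s}\ge\frac{n\tau}4.$$
The matrix $M(t)$ dominates the projection onto $\ker X$. On this event, therefore,
$$M_{ii}(t)\ge\min_{f\in\mathbb R^n}\|e_i-X^\top f\|^2\ge\min_f\Big[(1-X_i^\top f)^2+\frac{n\tau}4\|f\|^2\Big]=\frac\tau{\tau+4\hat\Sigma_{ii}}.$$
The event is independent of $X_i$, so Jensen's inequality gives $\psi_i(t)\ge\frac12\tau/(\tau+4\lambda_i)$. Lemma 1 again yields $B(\tau)\lesssim R_n(t)$.

Finally, decrease $c$ so that $F\le e^{-8}$. ∎

### A.3 An upper bound on the risk

**Lemma 3.** *If $t>0$, $D_1(t)\le2An$ and $D_2(t)\le n/2$, then*
$$R_n(t)\lesssim\|e^{-t\Sigma/2}\beta\|_\Sigma^2+B(\tau(t))+D_2(t)/n.$$

*Proof.* Let $Q$ be the least number with $I+t\Sigma\preceq Q(I+t\hat\Sigma)$. Let $H=\{j:t\lambda_j>1\}$, and let $Z$ be $X_H$ with standardized columns. If $H$ is empty, then $Q\le2$. Otherwise, for every $b$,
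$$b^\top(I+t\Sigma)b\le2\|b\|^2+\frac{t\|X_Hb_H\|^2}{\sigma_{\min}(Z)^2},\qquad \|X_Hb_H\|^2\le2\|Xb\|^2+2\|X_{H^c}\|^2\|b\|^2.$$
Hence $Q\le2+2n\sigma_{\min}(Z)^{-2}(1+t\|X_{H^c}\|^2/n)$. By (G1) and (G2), $\|Q\|_{L^4}\lesssim1$.

*Variance.* Write $a_j=a_j(t)$. Since $\xi\varphi_t(\xi)^2\le\min\{t^2\xi,\,2t/(1+t\xi)\}$, we have $a_j\le\min\{t^2\hat\Sigma_{jj},\,2Q/\lambda_j\}$. Therefore
$$\|a_j\|_{L^4}\lesssim\min(1,t\lambda_j)^2/\lambda_j,$$
and the variance in (1) is $\lesssim D_2(t)/n$.

*Off-diagonal bias.* For $i\ne j$, the entry $M_{ij}(t)$ is odd in $X_i$. The Gaussian Poincaré inequality, conditional on the other columns, gives $\mathbb EM_{ij}^2\le\lambda_i\mathbb E\|\nabla_{X_i}M_{ij}\|^2$. Differentiating the matrix exponential,
$$\nabla_{X_i}M_{ij}(t)=-\frac1nX\int_0^t\big[M_{ii}(t-s)M(s)e_j+M_{ij}(t-s)M(s)e_i\big]\,ds.$$
For a bounded scalar function $h$, diagonalizing $\hat\Sigma$ shows that
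$$\Big\|X\int_0^th(s)M(s)e_j\,ds\Big\|^2\le n\,a_j\sup|h|^2.$$
For $s\le t$ we have $|M_{ii}(s)|\le1$ and $M_{ij}(s)^2=[\hat\Sigma\varphi_s(\hat\Sigma)]_{ij}^2\le\hat\Sigma_{ii}a_j$. By Hölder's inequality,
$$\mathbb EM_{ij}^2\le\frac{2\lambda_i}n\mathbb E\big[a_j(1+\hat\Sigma_{ii}a_i)\big]\lesssim\frac{\lambda_i\min(1,t\lambda_j)^2}{n\lambda_j}.$$
The off-diagonal terms of (2) thus sum to $\lesssim\|\beta\|_\Sigma^2D_2(t)/n$.

*Diagonal bias.* For $\xi\ge0$ and $\lambda>0$, splitting at $\xi=\lambda/2$ shows that
$$e^{-t\xi}\le e^{-t\lambda/2}+\frac{4(\xi-\lambda)^2}{\lambda^2(1+t\xi)}.$$
With $\Delta=(\hat\Sigma-\Sigma)e_i$, this gives
$$M_{ii}\le e^{-t\lambda_i/2}+\frac4{\lambda_i^2}\Delta^\top(I+t\hat\Sigma)^{-1}\Delta\le e^{-t\lambda_i/2}+\frac{4Q}{\lambda_i^2}\sum_j\frac{\Delta_j^2}{1+t\lambda_j}.$$
Each $\Delta_j$ is an average of independent centered products of Gaussians, so $\|\Delta_j^2\|_{L^4}\lesssim\lambda_i\lambda_j/n$. The last term therefore has $L^2$ norm $\lesssim\tau(t)/\lambda_i$. Since also $0\le M_{ii}\le1$,
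$$\|M_{ii}\|_{L^2}\lesssim e^{-t\lambda_i/2}+\frac{\tau(t)}{\tau(t)+\lambda_i}.$$
Substituting into (2) finishes the proof. ∎

### A.4 Comparison of the population flows

Assume $\rho(\Sigma)\le\rho$ and put $\delta=1-\rho^2$. For any $b$, let $\xi_0=\|Pb\|_\Sigma$ and $\xi_1=\|b-Pb\|_\Sigma$. Then $\|b\|_\Sigma^2\ge\xi_0^2-2\rho\xi_0\xi_1+\xi_1^2\ge\delta\xi_0^2$, so
$$\|Pb\|_\Sigma\le\delta^{-1/2}\|b\|_\Sigma.\tag{3}$$
This extends to complex $b$ by taking real and imaginary parts.

**Lemma 4.** *Let $\beta\in V_0$ and $T>0$.*

*(a) If $\beta=b+\Sigma z$, then $\|(I+T\Sigma_0)^{-1}\beta\|_\Sigma\le\delta^{-1/2}\|b\|_\Sigma+\|z\|_\Sigma/T$.*

*(b) $\|e^{-T\Sigma_0}\beta-Pe^{-T\Sigma}\beta\|_\Sigma\lesssim\rho^2\delta^{-1/2}\|(I+T\Sigma)^{-1}\beta\|_\Sigma$.*

Part (b) is the key estimate. The extra bias from augmentation is at most a ridge bias, multiplied by the *square* of the correlation.

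*Proof.* (a) Write $\beta=Pb+P\Sigma z$. Use (3) for the first term. For the second, use $\|\Sigma_0(I+T\Sigma_0)^{-1}\|\le1/T$ and $\|\Sigma_0^{-1/2}P\Sigma^{1/2}\|=1$.

(b) Let $\mathcal C$ consist of the rays $\arg\omega=\pm3\pi/4$, $|\omega|\ge1/T$, joined by the arc $|\omega|=1/T$ through $1/T$. Orient it counterclockwise around $(-\infty,0]$. For $\lambda\ge0$,
$$e^{-T\lambda}=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{T\omega}}{\omega+\lambda}\,d\omega.$$
Moreover $\int_{\mathcal C}|e^{T\omega}||d\omega|\lesssim1/T$, and $|\omega+\lambda|\ge(|\omega|+\lambda)/3$ on $\mathcal C$.

Let $f=(\Sigma+\omega I)^{-1}\beta$, with components $f_0,f_\perp$. Because $\beta$ is invariant,
$$(\Sigma_0+\omega I)f_0+\Sigma_{0\perp}f_\perp=\beta,\qquad \Sigma_{0\perp}^\top f_0+(\Sigma_\perp+\omega I)f_\perp=0.$$
Eliminating $f_\perp$ gives
$$\Sigma_0^{1/2}\big[(\Sigma_0+\omega I)^{-1}\beta-f_0\big]=-\Sigma_0(\Sigma_0+\omega I)^{-1}\,\Gamma\,\Sigma_\perp(\Sigma_\perp+\omega I)^{-1}\,\Gamma^\top\Sigma_0^{1/2}f_0.$$
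The right side has norm at most
$$9\rho^2\|f_0\|_\Sigma\le9\rho^2\delta^{-1/2}\|f\|_\Sigma\le27\rho^2\delta^{-1/2}\,T\,\|(I+T\Sigma)^{-1}\beta\|_\Sigma.$$
Multiply by $e^{T\omega}$ and integrate over $\mathcal C$. ∎

Let $B_0$ denote $B$ with $\Sigma_0$ in place of $\Sigma$. Part (a), with $T=1/\tau$, $b=\tau(\Sigma+\tau I)^{-1}\beta$ and $z=b/\tau$, gives
$$B_0(\tau)\le4B(\tau)/\delta.\tag{4}$$

### A.5 Proof of the upper bound in Theorem 1

We have $R_N^{\rm aug}(0)=\|\beta\|_\Sigma^2$, while Lemma 1 gives $R_n(t)\ge\|\beta\|_\Sigma^2/(1+n)$. So $\Pi_{n,N}\le n+1$.

For the other bound, fix $t$. If $t=0$ or $R_n(t)>c$, then $R_N^{\rm aug}(0)\lesssim R_n(t)$. Otherwise take $s$, $F$ and $\tau=\tau(s)$ from Lemma 2. If $D_2(s)<1$, then every $s\lambda_j<1$, and $R_N^{\rm aug}(0)\le e^2F$. We may therefore assume
$$1/n\le F\le e^{-8}.$$
Put $\ell=\frac14\log(1/F)\ge2$.

**Step 1: decompose the target.** Let $b$ be the part of $\beta$ on eigenvalues with $s\lambda_i\le1$, and let $z=\Sigma^{-1}(\beta-b)$. Then $\|b\|_\Sigma^2\le e^2F$. Splitting the remaining eigenvalues at $s\lambda_i=\ell$, and using $e^{2\ell}F=e^{-2\ell}\le\ell^{-2}$, gives
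$$\|z\|_\Sigma^2=\sum_{s\lambda_i>1}\frac{\theta_i^2}{\lambda_i^2}\le s^2e^{2\ell}F+\frac{s^2}{\ell^2}\le\frac{2s^2}{\ell^2}.$$

**Step 2: bound the augmented population bias.** For every $T\ge s$,
$$\|e^{-T\Sigma_0}\beta\|_\Sigma^2\lesssim\frac F\delta+\frac{\rho^4s^2}{T^2\ell^2}.\tag{5}$$
If $\rho\ge1/2$, this follows from Lemma 4(a) and $e^{-T\lambda}\le(1+T\lambda)^{-1}$. If $\rho<1/2$, it follows from Lemma 4(b), together with
$$\|Pe^{-T\Sigma}\beta\|_\Sigma^2\le F/\delta,\qquad \|(I+T\Sigma)^{-1}\beta\|_\Sigma\le\|b\|_\Sigma+\|z\|_\Sigma/T.$$

**Step 3: choose the stopping time.** Define
$$\kappa=\frac{\rho^2}\ell\sqrt{\frac{Fn}N},\qquad L=\max\Big\{1,\frac{\kappa N}{Fn}\Big\},\qquad T=\min\{s\sqrt L,\ A/\tau\}.$$
Then $T\ge s$, because $D_1(s)\le An$. Also
$$LFn/N\le\max(F,\kappa)\le\sqrt F,\qquad \rho^4/(L\ell^2)\le\kappa.$$

Let $D_q^0$ denote $D_q$ for $\Sigma_0$. Cauchy interlacing gives $D_q^0(2T)\le D_q(2T)\le(2T/s)^qD_q(s)$. Hence
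$$D_1^0(2T)\le2Tn\tau\le2AN,\qquad \frac{D_1^0(2T)}{2TN}\le\tau,\qquad D_2^0(2T)\le4LFn\le N/2.$$
So Lemma 3 applies to $\Sigma_0$, with $N$ samples at time $2T$. Since $B_0$ is increasing,
$$R_N^{\rm aug}(2T)\lesssim\|e^{-T\Sigma_0}\beta\|_\Sigma^2+B_0(\tau)+F+\kappa.$$
If $T=A/\tau$, the first term is at most $B_0(\tau)$. If $T=s\sqrt L$, it is $\lesssim F/\delta+\kappa$ by (5). In either case, (4) gives $R_N^{\rm aug}(2T)\lesssim F/\delta+\kappa$.

The function $\sqrt F\log(1/F)$ increases on $(0,e^{-2}]$, and $F\ge1/n$. Therefore
$$\frac\kappa F=\frac{4\rho^2\sqrt{n/N}}{\sqrt F\log(1/F)}\le\frac{4\rho^2n}{\sqrt N\log n}.$$
Since $F\lesssim R_n(t)$ and $t$ was arbitrary, the upper bound follows. ∎

### A.6 The weakly asymmetric examples and proof of Theorem 2

Assume $n\le N\le\rho^4n^2/\log^2n$. Set
$$r=\frac\rho6,\qquad k=\Big\lceil\frac{\rho^2\sqrt N}{\log n}\Big\rceil,\qquad \mu=\frac1{\sqrt k\log n}\le\frac12.$$
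The assumption implies $\rho^2\sqrt N/\log n\ge1$. Hence $k\le2\rho^2\sqrt N/\log n\le2n/\log^2n$, and $d:=k+3<n-1$.

**Construction.** Let $V_0=\operatorname{span}(e_1,e_2)\oplus\mathbb R^k$ and $V_\perp=\operatorname{span}(e_v)$, where $e_1,e_2,e_v$ now denote coordinate vectors. Let $P_k$ project onto $\mathbb R^k$. For $w\in\{\pm k^{-1/2}\}^k$, define
$$f_1=e_1+re_v,\qquad f_2=2e_2+re_v,\qquad f_3=e_v+r\sqrt\mu\,w,$$
$$\Sigma=\sum_{i=1}^3f_if_i^\top+\mu I+r^2\mu(P_k-ww^\top).$$
Its blocks are
$$\Sigma_0=\operatorname{diag}\big(1+\mu,\ 4+\mu,\ (1+r^2)\mu I_k\big),\quad \Sigma_{0\perp}=r(e_1+2e_2+\sqrt\mu\,w),\quad \Sigma_\perp=1+2r^2+\mu.$$
Only $\Sigma_{0\perp}$ depends on $w$, and $\rho(\Sigma)\le\sqrt3\,r\le0.29\rho$.

The space $U=\operatorname{span}(f_1,f_2,f_3)$ is preserved by $\Sigma$. The matrix $[f_1\,f_2\,f_3]$ is within $\sqrt3\,r\le0.29$ of $[e_1\ 2e_2\ e_v]$ in operator norm. So the eigenvalues of $\Sigma$ on $U$ lie in $[1/2,6]$. The other $k$ eigenvalues lie in $[\mu,2\mu]$.

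With $\alpha_1=4-r^2\mu$ and $\alpha_2=r^2\mu-1$, take
$$\beta=\tfrac17(\alpha_1f_1+\alpha_2f_2-3rf_3)=\tfrac17(\alpha_1e_1+2\alpha_2e_2-3r^2\sqrt\mu\,w).$$
Then $\beta\in U\cap V_0$ and $\|\beta\|_\Sigma^2\le43/49$. Moreover,
$$\beta^\top\Sigma_{0\perp}=\tfrac r7(\alpha_1+4\alpha_2-3r^2\mu)=0.\tag{6}$$
Each coordinate of $\mathbb R^k$ contributes $\theta^2:=9r^4\mu^2(1+r^2)/(49k)$ to $\|\beta\|_\Sigma^2$. Our parameters give
$$N\theta^2\le\frac14,\qquad k\theta^2\asymp\frac{\rho^2}{\sqrt N\log n}.\tag{7}$$

**Two input laws.** The *Gaussian version* has $x\sim\mathcal N(0,\Sigma)$. For the *sign version* $p_w$, draw $u\sim\mathcal N(0,\Sigma_0)$ and put
$$\zeta=\frac{\Sigma_{0\perp}^\top\Sigma_0^{-1}u}{\rho(\Sigma)\sqrt{\Sigma_\perp}},\qquad \gamma=\rho(\Sigma)\sqrt{\pi/2}\le\frac\rho2,\qquad \Pr\big(v=\pm\sqrt{\Sigma_\perp}\mid u\big)=\frac{1\pm\gamma\operatorname{sign}\zeta}2.$$
Here $\zeta$ is standard normal, so $\mathbb E[u\operatorname{sign}\zeta]=\sqrt{2/\pi}\,\mathrm{Cov}(u,\zeta)$. It follows that $\mathbb E[uv]=\Sigma_{0\perp}$, and $p_w$ also has covariance $\Sigma$.

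Its symmetrization is $\bar p=\mathcal N(0,\Sigma_0)\otimes\mathrm{Unif}\{\pm\sqrt{\Sigma_\perp}\}$, and $|dp_w/d\bar p-1|\le\gamma$. By (6) and joint Gaussianity, $\zeta$ is independent of $(x^\top\beta,y)$. Hence so is $v$, whose sign is uniform. This proves statement 1.

**The unaugmented flow.** The following argument covers both versions. Let $t=4\log n$ and $S=\operatorname{Tr}\Sigma\le18+2k\mu$. Then
$$1\le S\lesssim\sqrt n,\qquad \mu S\lesssim1,\qquad k\mu^2t^2=16.$$
Since $u$ is Gaussian, $v$ is Gaussian or has constant modulus, and $\rho(\Sigma)\le0.29$, we have $\|b^\top x\|_{L^8}\lesssim\|b\|_\Sigma$ for all $b$.

Use an orthonormal eigenbasis $(q_j)$ of $\Sigma$ in which $q_1,q_2,q_3$ span $U$. For $i\le3$, let $\eta_i=\|(\hat\Sigma-\Sigma)q_i\|^2$. The moment bound gives $\mathbb E\|xx^\top q_i\|^4\lesssim S^2$. An average of $n$ independent copies of a centered vector $Y$ has fourth moment at most $3\mathbb E\|Y\|^4/n^2$. Therefore $\|\eta_i\|_{L^2}\lesssim S/n$.

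Because $\lambda_i\ge1/2$, the projection of $q_i$ onto the eigenspaces of $\hat\Sigma$ below $1/4$ has squared norm at most $16\eta_i$. Consequently,
$$M_{ii}\le1/n+16\eta_i,\qquad a_i\le4+16t\eta_i.$$
Using $M_{ij}^2\le M_{ii}M_{jj}$ and $M^2\preceq M$, we obtain
$$\mathbb E\|Mq_i\|_\Sigma^2\le6\sum_{j\le3}\mathbb E[M_{ii}M_{jj}]+2\mu\,\mathbb EM_{ii}\lesssim\frac{S^2}{n^2}+\frac{\mu S}n\lesssim\frac1n.$$
Since $\beta\in U$ and $\|\beta\|^2\le2$, the bias in (1) is $\lesssim1/n$.

For the variance, $\mathbb Ea_i\lesssim1$ when $i\le3$, and $\mathbb Ea_j\le t^2\lambda_j$ otherwise. So the variance is $\lesssim(1+k\mu^2t^2)/n$, and $R_n(t)\lesssim1/n$. Statement 2 follows from this bound, (3), and $\bar p\le2p_w$.

**The augmented flow in the Gaussian version.** Lemma 1, applied to $\Sigma_0$, gives $R_N^{\rm aug}(T)\ge k\theta^2/(1+N\theta^2)$ for every $T$. By (7),
$$\Pi_{n,N}\gtrsim\frac{\rho^2n}{\sqrt N\log n}.\tag{8}$$

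**Orientation-blind learners in the sign version.** We use Assouad's argument. Since $|v|$ is a constant that does not depend on $w$, the output $\hat f$ is in law a randomized function of the $N$ pairs $(u,y)$. We may assume $\hat f\in L^2(\bar p)$ almost surely, since otherwise its risk is infinite.

The standardized coordinates of $\mathbb R^k$ are orthonormal in $L^2(\bar p)$. Let $\hat c_j$ be the coefficient of $\hat f$ on the $j$-th one. The target has coefficient $c_j=-\theta\operatorname{sign}(w_j)$. By Bessel's inequality, the risk under $\bar p$ is at least $\sum_j\mathbb E(\hat c_j-c_j)^2$.

Flipping $w_j$ changes the law of the $N$ pairs by Kullback–Leibler divergence $2N\theta^2\le1/2$. By Pinsker's inequality, the two laws have total variation distance at most $1/2$. Since $(\hat c_j-\theta)^2+(\hat c_j+\theta)^2\ge2\theta^2$, the average of $\mathbb E(\hat c_j-c_j)^2$ over the two signs is at least $\theta^2/2$.

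The average risk is thus at least $k\theta^2/2$ under $\bar p$. It is at least $k\theta^2/4$ under $p_w$, because $p_w\ge\bar p/2$. With (7), this proves statement 3. ∎

### A.7 Proof of the lower bound in Theorem 1

We construct a Gaussian problem with $\rho(\Sigma)=\rho$ and
$$\Pi_{n,N}\gtrsim\min\{n,1/\delta\},\qquad \delta=1-\rho^2.\tag{9}$$
This suffices. If $\rho^2n/(\sqrt N\log n)\ge1$, then (8) applies, and we take the worse of the two problems. Otherwise that term is smaller than $1/\delta$.

Let $z\sim\mathcal N(0,I_N)$ and $z'\sim\mathcal N(0,1)$ be independent, and let $w=(1,\dots,1)/\sqrt N$. For $\mu\in(0,1]$, set
$$u=\sqrt\mu\,z,\qquad v=\rho\,w^\top z+\sqrt\delta\,z',\qquad \beta=(w/\sqrt\mu,\,0),$$
and let $G$ flip $v$. Then $\|\beta\|_\Sigma=1$ and $\rho(\Sigma)=\rho$. Lemma 1 for $\Sigma_0$, with $\theta_i^2=1/N$, gives $R_N^{\rm aug}(T)\ge1/2$ for all $T$ and $\mu$.

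Fix $t$ and the draws of $z$, $z'$ and the noise, and let $\mu\to0$. The labels do not change. The unaugmented estimator converges to $(0,b_t)$, where
$$b_t=\big(1-e^{-t\sum_iv_i^2/n}\big)b_\infty,\qquad b_\infty=\frac{\sum_iv_iy_i}{\sum_iv_i^2}.$$
The bound $\|\hat\beta_t\|^2\le t\|y\|^2/n$ permits dominated convergence, so $R_n(t)\to\delta+\mathbb E(b_t-\rho)^2$.

The residual $y-\rho v$ is independent of $v$ and has variance $1+\delta$. Hence $\mathbb E(b_t-\rho)^2\to(1+\delta)/(n-2)$ as $t\to\infty$. Choosing $t$ large and then $\mu$ small gives $R_n(t)\le\delta+3/n$, which proves (9). ∎

### A.8 Proof of Corollary 1

**Upper bound.** Choose $a\in V_0$ and $b\in V_\perp$ such that $a^\top x$ and $b^\top x$ have correlation $\rho(\Sigma)$. (If $V_\perp=0$, then $\rho(\Sigma)=0$ and this step is unnecessary.) Since $\mathbb E_g[g^\top b]=Pb=0$, some $g$ satisfies $\mathrm{Cov}(a^\top x,b^\top gx)\le0$.

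Let $E=\{x:(a^\top x)(b^\top x)>0\}$, and write $gp_X$ for the law of $gx$. The Gaussian quadrant formula and the identity $a^\top gx=a^\top x$ give
$$p_X(E)=\frac12+\frac{\arcsin\rho(\Sigma)}\pi,\qquad (gp_X)(E)\le\frac12.$$
Because $\bar p_X$ is invariant,
$$\frac{\arcsin\rho(\Sigma)}\pi\le\mathrm{TV}(p_X,gp_X)\le2\,\mathrm{TV}(p_X,\bar p_X)\le4\varepsilon.$$
Thus $\rho(\Sigma)\le\sin(4\pi\varepsilon)\le\min\{4\pi\varepsilon,\,0.96\}$, and Theorem 1 gives the upper bound.

**Lower bound.** The example in A.7 with $\rho=0$ has an invariant input law and price $\gtrsim1$.

If $\varepsilon^2n/(\sqrt N\log n)\ge1$, use the Gaussian version of A.6 with $\rho=\varepsilon$, and let $g$ be the flip. Conditioning on $u$ gives
$$\mathrm{KL}(p_X\,\|\,gp_X)=\frac{2\rho(\Sigma)^2}{1-\rho(\Sigma)^2}\le2\varepsilon^2.$$
By Pinsker's inequality, $m(p_X)-\frac12=\frac14\mathrm{TV}(p_X,gp_X)\le\varepsilon/4$. The problem is therefore admissible, and (8) completes the proof. ∎
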